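# The Price of One-Round-Trip Writes: Tight Staleness Bounds for Multi-Writer Registers

Claude

*Autonomous unpublished manuscript*

## Abstract

A replicated register can save a communication round-trip by allowing reads to return stale values. With a single writer, one round-trip suffices for every read to return one of the latest 2 versions. In this paper we determine, up to constant factors, what one-round-trip writes cost when there are many writers. Consider deterministic asynchronous algorithms with $W$ writers, $R$ readers, and $n$ replicas of which $f$ may crash, where $1\le f<n/2$ and messages and storage are unbounded. We prove that the least $k$ for which such an algorithm can be $k$-atomic is

$$\Theta\big(\min\{W,R,f\}+Wf/n\big).$$

The lower bound holds however many round-trips a read takes, and our RAV (Rank AVeraging) algorithm attains it with at most two. Thus staleness is linear in $W$ when any minority of the replicas may crash, whereas $O(Wf)$ replicas give staleness $O(f)$. When reads must also complete in one round-trip, we achieve $O(\min\{W,\,R+RWf/n\})$, which has the optimal order if $R=O(1)$ or $n=O(f)$.

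## 1. Introduction

Distributed storage systems keep several replicas of their data in order to survive failures. Each exchange with the replicas adds to the latency seen by a user, so designers want every operation to complete in one round-trip. Such an operation is called *fast*.

Atomicity stands in the way. The classical emulations of an atomic register use two round-trips for a read, and also two for a write if there are several writers [3, 14]. With two writers, two readers and one possible crash, atomicity is impossible if both operations are fast [6]. It remains impossible if only writes are required to be fast [9].

Wei, Huang, Cao and Lu [19] proposed *almost strong consistency* as a way around this tradeoff. Its deterministic part asks for low latency together with a bound on staleness. Their 2AM algorithm for a single writer is fast and 2-atomic, and they asked whether the same can be done for multiple writers.

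Behind their question lies a quantitative one. Suppose that a fleet of vehicles reports the condition of one road to one register, and that each report must complete in one round-trip. How many versions behind may a query be? Must this number grow with the fleet? Can the operator reduce it by deploying more replicas? The impossibility results above exclude only perfect freshness.

We answer these questions for deterministic algorithms with $W$ writers, $R$ readers, $n$ replicas and $1\le f<n/2$ replica crashes, placing no limit on message size or storage. The optimal staleness under fast writes is $\Theta(\min\{W,R,f\}+Wf/n)$. The two terms have different causes.

First, $Wf/n$ is the cost of *ordering*. A fast write cannot learn what precedes it, so a reader must infer the order of writes from their arrival orders at the replicas. These orders can conflict as ballots do in an election. This cost arises even with one reader, and more replicas reduce it.

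Second, $\min\{W,R,f\}$ is the cost of *agreement*. After all writes have completed, the readers of a $k$-atomic register may return only $k$ distinct values in total. Fast writes leave this set agreement problem to the readers. No number of replicas or of read round-trips removes this cost.

Our RAV algorithm meets both bounds with reads of at most two round-trips. Its main idea is to judge a write by its average position in the logs of the replicas. For example, with one possible crash and $n\ge 400W+80$, it is 8-atomic for every $W$ and $R$. With one-round-trip reads it achieves staleness $O(\min\{W,R+RWf/n\})$. This has the optimal order for a constant number of readers. It also has the optimal order in the setting of [19], where any minority of the replicas may crash and the answer is $\Theta(W)$. For one-round-trip reads with many readers and many replicas, a gap remains.

Section 2 gives the model and the main theorem. Section 3 presents the algorithm, and Section 4 the lower bounds. Section 5 discusses earlier work, and Section 6 lists open problems.

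## 2. Almost Strong Consistency with Many Writers

### 2.1 System Model

The system consists of $n$ replicas, $W\ge1$ writers and $R\ge1$ readers. Writers and readers are called *clients*. All processes are deterministic and communicate over reliable asynchronous channels, which may reorder messages. Any number of clients and up to $f$ replicas may crash, where $1\le f<n/2$.

A client performs one operation at a time, and every operation of a correct client must complete. The domain of values is infinite. As in [9], we count round-trips and do not restrict message size, storage or local computation.

**Definition 1.** An operation is **fast** if the client sends one request to each replica upon invocation, each replica answers as soon as it receives the request, and the client returns at the latest when it has $n-f$ answers.

Our lower bounds allow any additional communication, including messages between replicas. Our algorithm uses only round-trips between clients and replicas.

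### 2.2 Bounded Staleness in Terms of $k$-Atomicity

Let $o_{st}$ and $o_{ft}$ be the start and finish times of an operation $o$, and write $o\prec o'$ if $o_{ft}<o'_{st}$. A fictitious write $w_0$ stores the initial value at time 0. We say that a read *returns* $w$ if it returns the value written by $w$. The following notion is from [1]; the case $k=2$ is used in [19].

**Definition 2.** An algorithm is **$k$-atomic** if, for every finite execution, there is a sequence $\pi$ consisting of $w_0$, all complete operations and some pending writes, such that

- [real-time requirement] if $o\prec o'$, then $o$ comes before $o'$ in $\pi$; and
- [weak read-from requirement] every read returns one of the last $k$ writes before it in $\pi$.

Let $\kappa=\kappa(n,f,W,R)$ be the least $k$ for which there is a $k$-atomic algorithm with fast writes. Let $\kappa_1\ge\kappa$ be the least such $k$ when reads are fast as well.

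**Theorem 1.** *For all $W,R\ge1$ and $1\le f<n/2$,*

$$\kappa=\Theta\Big(\min\{W,R,f\}+\frac{Wf}{n}\Big)\qquad\text{and}\qquad \kappa_1=O\Big(\min\Big\{W,\;R+\frac{RWf}{n}\Big\}\Big),$$

*with absolute constants. The upper bound on $\kappa$ is attained with reads of at most two round-trips.*

Section 4.3 derives Theorem 1 from the explicit bounds in Theorems 2, 3 and 4.

## 3. Achieving $k$-Atomicity

### 3.1 The RAV (Rank AVeraging) Algorithm

Each replica keeps a log of distinct writes, in the order in which it learned of them. The *position* of a write is its index in the log, with $w_0$ at position 0. Each client remembers the writes it has seen and forwards them with its next operation. Writes carry unique identifiers, and requests carry sequence numbers that match them to their replies.

There are three read procedures, and all readers use the same one. READ-A takes two round-trips, while READ-B and READ-C are fast. READ-C is a simple use of logical clocks [12]. It covers the range in which staleness $O(W)$ is all that we need.

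**Grades.** Put $g=2f$ for READ-A and $g=(R+1)f$ for READ-B, and define

$$h=g+3f,\qquad \eta=\frac{(5W+1)\,h}{n}.\tag{3.1}$$

These two procedures are used only when $n\ge7h$. Suppose that a reader finds $w$ in at least $n-g$ of the logs it receives. It discards the $2f$ smallest and the $f$ largest of these positions. The mean of the remaining positions is its *estimate* of $w$, and

$$\mathrm{grade}(w)=\lfloor \text{estimate}/(2\eta)\rfloor .$$

**Acceptance.** READ-B adapts the "seen sets" of Dutta et al. [6]. For every reader $i$, a replica records in $\mathit{cut}[i]$ the last log position it sent in answer to the newest request of $i$. A reply says that $w$ *has been shown to* $i$ if its log contains $w$ at a position at most $\mathit{cut}[i]$.

A read *accepts* $w$ if, for some nonempty set $B$ of readers, at least $n-(|B|+1)f$ of its replies say that $w$ has been shown to every member of $B$. An accepted write occurs in at least $n-g$ replies, so it has a grade.

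**Algorithm 1.** The RAV algorithm.

```
client:   known ← {w0};  memo[·] ← empty
replica:  log ← ⟨w0⟩;  first[·] ← empty;  cut[·] ← −1

procedure EXCHANGE
    send [SYNC, known] to all replicas
    wait for n−f replies [log, first, cut]
    add all writes in these logs to known

procedure WRITE(v)                              ▷ w0 has label 0
    create a write w with value v and label |known|
    add w to known;  EXCHANGE

procedure READ-A                                ▷ two round-trips
    EXCHANGE
    new ← {(grade(w), w) : w is in at least n−2f of the logs}
    old ← {(j, first[j]) : first[j] is nonempty in a reply}
    (j, w) ← a pair of new ∪ old with largest j, from old if possible
    send [PROPOSE, j, w] to all replicas;  wait for n−f replies
    return the write sent by the lowest-numbered replica among these

procedure READ-B                                ▷ one round-trip
    EXCHANGE
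    w ← an accepted write of largest grade;  j ← grade(w)
    if memo[j] is empty then memo[j] ← w
    return memo[j]

procedure READ-C                                ▷ one round-trip
    EXCHANGE
    return a write of largest label in known

upon [SYNC, U] from client i                    ▷ at each replica
    append the writes of U that are not in log, in any order
    if i is a reader and no newer SYNC of i has arrived then
        cut[i] ← last position of log
    reply [log, first, cut]

upon [PROPOSE, j, w]                            ▷ at each replica
    if first[j] is empty then first[j] ← w
    reply first[j]
```

The write $w_0$ is always a candidate, and no procedure waits for more than $n-f$ replies. Hence every operation of a correct client completes.

### 3.2 Correctness Proof of the RAV Algorithm

**Theorem 2.** *The RAV algorithm has fast writes and is $k$-atomic in each of the following cases.*

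*(a) With READ-A and $n\ge35f$, for $k=3\min\{R,f+1\}+2\lceil 80(5W+1)f/n\rceil$.*

*(b) With READ-B and $n\ge7(R+4)f$, for $k=3R+2\lceil 16(5W+1)(R+4)f/n\rceil$.*

*(c) With READ-C and $n>2f$, for $k=3W+1$.*

Fix a finite execution. Let $C(\tau)$ be the number of writes other than $w_0$ that are complete at time $\tau$. At most $C(\tau)+W$ writes other than $w_0$ have been invoked by then. A complete write is in at least $n-f\ge f+1$ logs.

**Lemma 1.** *Suppose $C(\tau')\ge C(\tau)+2W+1$. Then some write that completes in $(\tau,\tau']$ carries in its request every write that was in $f+1$ logs at time $\tau$. In particular, at time $\tau'$ there are $n-f$ logs that contain all these writes.*

*Proof.* Some writer completes three writes in $(\tau,\tau']$. The second is invoked after $\tau$, so its $n-f$ replies reveal every write that was in $f+1$ logs at time $\tau$. The third forwards all of them. ∎

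*Proof of Theorem 2(c).* Let a read $r$ return $w$, and put $C=C(r_{st})$. We claim that $w$ has label at least $C-2W$. This is trivial if $C\le2W$. Otherwise apply Lemma 1 with $\tau'=r_{st}$ and $C(\tau)=C-2W-1$. It yields a write of label at least $C-2W$ that precedes $r$, and $r$ sees this write.

Place every write at its invocation. Place $r$ at its own invocation or just after that of $w$, whichever is later. Each operation is placed inside its interval, so the real-time requirement holds. The $i$-th write to be invoked has label at most $i$. Hence at most $(C+W)-(C-2W)=3W$ writes lie strictly between $w$ and $r$. ∎

We turn to (a) and (b), where $n\ge7h$. Call a write *settled* once it is in $n-g$ logs. The next lemma says that readers approximately agree on a score for each write, and that many later writes cannot all have low scores. The score is an average of clipped log positions. The calculations are in Appendix A.

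**Lemma 2.** *Every write $w$ that is settled by the end of the execution can be given a real score $c(w)$ such that:*

*(i) every estimate of $w$ computed by a reader is within $\eta$ of $c(w)$;*

*(ii) if $w$ is settled at time $\tau$, and $A$ is a nonempty set of writes that are invoked after $\tau$ and eventually settled, then some $u\in A$ has $c(u)\ge c(w)+|A|/4-2\eta$.*

Define the *level* of $w$ as $\ell(w)=\lfloor (c(w)-\eta)/(2\eta)\rfloor$. By Lemma 2(i), every grade computed for $w$ is $\ell(w)$ or $\ell(w)+1$.

Let $j(r)$ be the number $j$ chosen by a complete read $r$. Any write stored in $\mathit{first}[j]$ or $\mathit{memo}[j]$ was given grade $j$ by some reader. Therefore

$$r\text{ returns }w\quad\Longrightarrow\quad \ell(w)\le j(r)\le\ell(w)+1.\tag{3.2}$$

**Lemma 3.** *With READ-B, a complete read $r'$ accepts every write that precedes it, and every write accepted by a read $r\prec r'$.*

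*Proof.* Let $i$ be the reader of $r'$. Every reply used by $r'$ says that all writes in its log have been shown to $i$. Taking $B=\{i\}$, we see that $r'$ accepts every write that occurs in $n-2f$ of its replies. This includes all writes that precede $r'$.

Now suppose that $r\prec r'$ accepts $w$, using a set $B$ and the replies of a set $Z$ of at least $n-(|B|+1)f$ replicas.

CASE 1: $i\notin B$. At least $|Z|-f$ members of $Z$ answer $r'$, and the values $\mathit{cut}[\cdot]$ never decrease. So $r'$ accepts $w$ using $B\cup\{i\}$.

CASE 2: $i\in B$. Then $i$ performed a read before $r'$. Let $r''$ be the last such read. Since $|Z|\ge n-(R+1)f>f$, the read $r''$ used a reply from some $s\in Z$.

The value $\mathit{cut}[i]$ that $s$ reported to $r$ was set by $r''$ or by an earlier read of $i$, at a time when the log of $s$ contained $w$. If it was set by an earlier read, then the request of $r''$ had not yet arrived. In both cases the reply of $s$ to $r''$ contained $w$. Thus $r'$ forwards $w$, finds it in all its replies, and accepts it. ∎

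A write becomes *exposed* when it completes or when a read returning it completes, whichever happens first. At that time it is settled. Put $K=\lceil16\eta\rceil$. Put $L=\min\{R,f+1\}$ for READ-A and $L=R$ for READ-B.

**Lemma 4.** *The levels have the following properties.*

*(P1) If $r$ returns $w$, and $u$ is exposed before $r_{st}$, then $\ell(u)\le\ell(w)+1$.*

*(P2) Any two consecutive levels contain at most $3L$ writes that are returned by reads.*

*(P3) If $w$ is exposed at time $\tau$ and $d\ge1$ is an integer, then at most $Kd$ exposed writes are invoked after $\tau$ and have level below $\ell(w)+d$.*

*Proof.* (P1) By (3.2), it suffices to show $j(r)\ge\ell(u)$. If $u\prec r$, then $r$ computes a grade for $u$, and this grade is at least $\ell(u)$.

Otherwise some read $r_0\prec r$ returns $u$. With READ-A, the entry $\mathit{first}[j(r_0)]$ is nonempty at $n-f$ replicas before $r$ starts. One of them answers $r$, so $j(r)\ge j(r_0)\ge\ell(u)$. With READ-B, $u$ was accepted by $r_0$ or by an earlier read of the same reader. By Lemma 3, $r$ accepts $u$, so again $j(r)\ge\ell(u)$.

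(P2) By (3.2), writes of two consecutive levels are returned under at most three values of $j$. It suffices to show that the reads with $j(r)=j$ return at most $L$ distinct writes.

With READ-B, each reader returns only its own $\mathit{memo}[j]$. With READ-A, the lowest-numbered of $n-f$ replicas is among the first $f+1$, and each replica sets $\mathit{first}[j]$ once. This gives the bound $f+1$. Moreover, after a reader has completed one read with $j(r)=j$, all its later reads find a pair of grade $j$ in $\mathit{old}$. So each reader introduces at most one write under $j$, which gives the bound $R$.

(P3) Let $A$ be the set of these writes, and assume that it is nonempty. Every $u\in A$ has $c(u)-c(w)<2\eta d$. Lemma 2(ii) gives $|A|<8\eta(d+1)\le16\eta d\le Kd$. ∎

It remains to construct $\pi$. Sorting by level does not work, because many concurrent writes can share a level. We spread the writes that nobody returns over the levels that their intervals allow.

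*Proof of Theorem 2(a) and (b).* We show that the execution is $(3L+2K)$-atomic. The stated bounds then follow from (3.1). The sequence $\pi$ will consist of the exposed writes and the complete reads.

Let $M(\tau)$ be the largest level of a write exposed by time $\tau$. This function is nondecreasing. To each exposed write $u\ne w_0$ attach the integer interval

$$J(u)=\big[\,M(u_{st}),\ \max\{M(u_{st}),\ell(u)\}\,\big].$$

*Step 1: At most $K(y-x+1)$ of these intervals lie inside any integer interval $[x,y]$.* If there are any, let $u$ be the first-invoked write with $J(u)\subseteq[x,y]$. Choose a write $w$ exposed before $u_{st}$ with $\ell(w)=M(u_{st})\in[x,y]$. All writes under consideration are invoked after $w$ is exposed, and they have level at most $y$. Apply (P3) with $d=y-\ell(w)+1$.

*Step 2: Assigning slots.* A union of intervals $J(u)$ splits into maximal integer intervals, and Step 1 applies to each of them. By Hall's theorem, we can therefore give every exposed $u\neq w_0$ a slot in $J(u)$, with at most $K$ writes per slot.

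Next, move every returned write $u\ne w_0$ to the right end of $J(u)$. A write whose slot changes in this step now has slot $\ell(u)$. Give $w_0$ the slot $\ell(w_0)=M(0)$. Give a read $r$ that returns $w$ the slot $\max\{M(r_{st}),\mathrm{slot}(w)\}$.

Let $\pi$ list the operations by slot. Break ties by time, using the start time of a write and the finish time of a read.

*Step 3: The real-time requirement.* Every operation satisfies $\mathrm{slot}(o)\ge M(o_{st})$, so $w_0$ comes first. A write $u$ exposed at time $\tau$ satisfies $\mathrm{slot}(u)\le M(\tau)$. Consequently every complete read or write satisfies $\mathrm{slot}(o)\le M(o_{ft})$. If $o\prec o'$, then

$$\mathrm{slot}(o)\le M(o_{ft})\le M(o'_{st})\le \mathrm{slot}(o'),$$

and a tie is broken in favor of $o$.

*Step 4: The weak read-from requirement.* Let $r$ return $w$. Since $\mathrm{slot}(w)\le\mathrm{slot}(r)$ and $w_{st}<r_{ft}$, the write $w$ comes before $r$. By (P1) and $\mathrm{slot}(w)\ge\ell(w)$, we have $\mathrm{slot}(r)\le\mathrm{slot}(w)+1$.

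Thus the writes from $w$ up to $r$, including $w$, lie in two consecutive slots. At most $2K$ of them have kept a slot given by Hall's theorem. Each of the others is a returned write whose level equals its slot. By (P2), there are at most $3L$ of those. ∎

## 4. Quantifying the Unavoidable Staleness

In this section we fix any $k$-atomic algorithm with fast writes. Its reads may take any number of round-trips.

Let $X$ be a set of writes, each the first operation of a different writer. Their values are distinct and differ from the initial value.

**Definition 3.** An **arrival pattern** consists of a set $Q$ of at least $n-f$ replicas and, for each $s\in Q$, a linear order on $X$. We regard $w_0$ as coming first in every order.

An arrival pattern determines an execution. All writes in $X$ are invoked, and each $s\in Q$ receives their requests in its order. The writers and the replicas outside $Q$ then crash without taking another step. A *continuation* is any finite extension of this execution by steps of readers and of replicas in $Q$.

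**Lemma 5.** *In every continuation of an arrival pattern:*

*(i) the reads return at most $k$ distinct writes;*

*(ii) no read returns $w$ if there is a set $A\subseteq X\setminus\{w\}$ with $|A|\ge k$ such that all but at most $f$ replicas of $Q$ order $w$ before every member of $A$.*

*Proof.* The requests are sent upon invocation, so their contents do not depend on the schedule. Consider any other execution in which the readers have taken no steps, and the replicas of $Q$ have received exactly these requests in the same orders. The same continuation is possible there, provided that we delay all further messages from writers and from replicas outside $Q$.

For (i), keep the writers alive and deliver to them the answers from $Q$ before the continuation begins. Now all writes precede all reads. Every read must return one of the last $k$ writes of $\pi$. If $|X|\ge k$, this excludes $w_0$, which also proves (ii) for $w=w_0$.

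For (ii) with $w\in X$, first invoke only the writes outside $A$. Every replica of $Q$ that orders $w$ before all of $A$ receives its requests up to and including that of $w$. Every replica outside $Q$ receives the request of $w$. At least $n-f$ replicas have now answered $w$. Deliver these answers, so that $w$ completes.

Next invoke the writes in $A$, deliver the remaining requests to $Q$ in the prescribed orders, and complete all writes. Finally run the continuation. We have $w\prec u\prec r$ for every $u\in A$ and every read $r$. So $w$ is not among the last $k$ writes before $r$. ∎

### 4.1 Quantifying the Cost of Ordering

**Theorem 3.** *Let $q=\lceil n/f\rceil-1$. Even with one reader, $k\ge\lfloor W/q\rfloor+1>Wf/n$.*

*Proof.* Note that $2\le q<n/f$, which gives the second inequality. Suppose that $k\le\lfloor W/q\rfloor$.

Split $W$ writes into groups $G_0,\dots,G_{q-1}$, each of size at least $k$. Split a set $Q$ of $n-f$ replicas into blocks $Q_0,\dots,Q_{q-1}$, each of size at most $f$. With indices modulo $q$, let the replicas of $Q_i$ receive the groups in the order

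$$G_{i+1},\ G_{i+2},\ \dots,\ G_{i+q}=G_i .$$

Every block other than $Q_i$ receives $G_i$ before $G_{i+1}$. By Lemma 5(ii) with $A=G_{i+1}$, no write of $G_i$ can be returned. This holds for every $i$, and the same lemma excludes $w_0$. But only $f$ replicas have crashed, so a read must complete. This is a contradiction. ∎

### 4.2 Quantifying the Cost of Agreement

**Theorem 4.** *For every number $n>2f$ of replicas, $k\ge\min\{R,\ f+1,\ \lfloor W/2\rfloor+1\}$.*

We use a standard result on colorless tasks. Such a task consists of finite simplicial complexes $\mathcal I$ and $\mathcal O$, and a monotone map $\Delta$ from simplices of $\mathcal I$ to subcomplexes of $\mathcal O$. If the set of inputs is a simplex $\sigma$, then the set of outputs must be a simplex of $\Delta(\sigma)$.

**Fact** ([8, Chapter 5]). *Suppose that $n>2t$ asynchronous message-passing processes can solve $(\mathcal I,\mathcal O,\Delta)$ deterministically despite $t$ crashes. Then there is a continuous map $\varphi:|\mathrm{skel}^t\,\mathcal I|\to|\mathcal O|$ with $\varphi(|\sigma|)\subseteq|\Delta(\sigma)|$ for every simplex $\sigma$ of dimension at most $t$.*

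*Proof of Theorem 4.* Suppose that $k<R$, $k\le f$ and $2k\le W$. Fix $X$ with $|X|=2k$.

*Step 1: A task.* The vertices of $\mathcal I$ are the sets $A\subseteq X$ with $|A|\ge k$. Its simplices are the chains under inclusion. The simplices of $\mathcal O$ are the subsets of $X$ of size at most $k$. For a chain $\sigma$, let $\Delta(\sigma)$ consist of the simplices of $\mathcal O$ that are contained in the largest set of $\sigma$.

*Step 2: The register solves this task despite $k$ crashes.* Take $n$ processes. Process $s$, with input $A_s$, simulates replica $s$. It begins by feeding the replica the requests of $X\setminus A_s$ and then those of $A_s$. It can compute these requests locally. Messages addressed to writers are discarded.

Each of the first $k+1$ processes also simulates a different reader performing one read, and broadcasts the result. Every process outputs the first result it receives and continues the simulation. At most $k\le f$ replicas crash and at least one reader is correct. Hence every correct process outputs.

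Let $\sigma$ be the chain of inputs. A process that never starts may be regarded as having any input in $\sigma$. Every finite run of the simulation is then a continuation of an arrival pattern in which $Q$ contains all replicas.

By Lemma 5(i), there are at most $k$ distinct outputs. If $w=w_0$, or if $w$ lies outside the largest set of $\sigma$, then every replica orders $w$ before all members of the smallest set of $\sigma$. By Lemma 5(ii), $w$ is not output. So the task is solved.

*Step 3: A continuous map.* A chain in $\mathcal I$ has at most $k+1$ sets, so $\mathcal I$ equals its $k$-skeleton. Map each vertex $A$ to its indicator vector and extend linearly. This identifies $|\mathcal I|$ with

$$Y=\{x\in[0,1]^X:\ \text{at least }k\text{ coordinates of }x\text{ equal }1\}.$$

The smallest simplex containing $x$ is the chain of sets $\{w:x_w\ge a\}$ for $0<a\le1$. Its largest set is the support of $x$.

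Since $n>2k$, the Fact applies with $t=k$. It gives a continuous map $\varphi$ from $Y$ to probability vectors on $X$ with at most $k$ nonzero entries, such that

$$\varphi_w(x)>0\quad\Longrightarrow\quad x_w>0.\tag{4.1}$$

*Step 4: A contradiction.* Define a continuous map $T$ by

$$T(x)_w=\max\{0,\ 1-k\,\varphi_w(x)\}.$$

At least $k$ of the $2k$ entries of $\varphi(x)$ vanish, so $T$ maps $Y$ into $Y$. For every $x$, some $w$ has $\varphi_w(x)\ge1/k$. Then $T(x)_w=0$, whereas $x_w>0$ by (4.1). Thus $T$ has no fixed point.

However, $\mathcal I$ is a cone with apex $X$, so $Y$ is a contractible finite complex. By the Lefschetz fixed-point theorem, every continuous map from $Y$ to itself has a fixed point. ∎

### 4.3 Resulting Bounds and Discussions

*Proof of Theorem 1.* Theorems 3 and 4 give $\kappa>Wf/n$ and $\kappa\ge\frac12\min\{W,R,f\}$.

For the upper bound on $\kappa$, use Theorem 2(c) if $W\le\min\{R,f\}$ or $n<35f$. In the latter case $3W+1\le140\,Wf/n$. In all other cases use Theorem 2(a).

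Theorem 2(c) always gives $\kappa_1\le3W+1$, which is $O(RWf/n)$ if $n<7(R+4)f$. For larger $n$, Theorem 2(b) gives $\kappa_1=O(R+RWf/n)$. ∎

Table 1 lists some consequences.

**Table 1.** Optimal staleness in several settings.

| Setting | Fast writes ($\kappa$) | Fast writes and reads ($\kappa_1$) |
|---|---|---|
| $2f<n\le3f$ | from $\lfloor W/2\rfloor+1$ to $3W+1$ | from $\lfloor W/2\rfloor+1$ to $3W+1$ |
| $R=O(1)$ | $\Theta(1+Wf/n)$ | $\Theta(1+Wf/n)$ |
| $R\le f$ and $n\ge Wf$ | $\Theta(\min\{W,R\})$ | $\Theta(\min\{W,R\})$ |
| $R\ge W$ and $f\ge W$ | $\Theta(W)$ | $\Theta(W)$ |
| $f=O(1)$ | $\Theta(1+W/n)$ | $O(\min\{W,R+RW/n\})$ |

The first row answers the question of [19] for $n=2f+1$ replicas. Four writers already rule out 2-atomicity, and no constant can replace 2 as the number of writers grows.

The theorem also shows when additional replicas help. The optimal staleness decreases in proportion to $1/n$ until it reaches $\Theta(\min\{W,R,f\})$. Beyond that point, more replicas gain at most a constant factor.

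We have not optimized the constants in Theorem 2. As they stand, parts (a) and (b) improve on part (c) only when $n/f$ is in the hundreds or more.

## 5. Related Work

The closest earlier work concerns fast atomic registers, bounded staleness, and the aggregation of arrival orders.

*Fast atomic registers.* Dutta et al. [6] showed that a fast atomic single-writer register can support only about $n/f$ readers, and that no fast atomic multi-writer register exists. Our acceptance rule and Lemma 3 adapt their technique. Englert et al. [7] let the replicas order the writes, which makes some writes fast. They also bounded the number of successive fast writes in terms of the intersection degree of the quorum system. Huang, Huang and Wei [9] proved that fast writes exclude atomicity even with slower reads, for $W,R\ge2$ and $f\ge1$. Panda et al. [17] recently determined the optimal latency of the related timestamp object under crash failures.

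These works concern exact consistency. The impossibility theorem of [9] is the exclusion of $k=1$ in Theorem 4. Theorem 1 gives the order of the unavoidable departure from atomicity for all parameters.

*Bounded staleness.* Aiyer, Alvisi and Bazzi introduced $k$-atomicity to improve availability [1]. They later bounded the staleness of multi-writer protocols built on single-writer $k$-quorum systems [2]. In that setting, staleness comes from quorums that need not intersect. Wei et al. [19] used 2-atomicity to save a round-trip with one writer. Ouyang et al. [16] extended their approach to many writers, with fast reads and two-round-trip writes.

Our lower bounds apply to every deterministic algorithm with fast writes. Our upper bounds show that sufficiently many replicas remove the dependence on the number of writers.

*Aggregating arrival orders.* Work on fair transaction ordering treats arrival orders as ballots [11, 18]. The average position is Borda's classical score, and the pattern in Theorem 3 is a Condorcet cycle. The condition in Lemma 5(ii) is analogous to Moulin's proportional veto [15], which suggested the term $Wf/n$. Discarding extreme values before averaging comes from approximate agreement [5]. Adopting the value of one of $f+1$ fixed processes is the standard solution to set agreement [4]. The topological approach behind Section 4.2 is developed in [8, 10, 13].

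## 6. Conclusion and Future Work

For deterministic algorithms with unbounded messages and storage, one-round-trip writes cost staleness $\Theta(\min\{W,R,f\}+Wf/n)$. Reads of two round-trips always attain this bound. Reads of one round-trip attain it when $R=O(1)$ or $n=O(f)$, among other cases.

Three problems remain open. The first is to determine $\kappa_1$ when both $R$ and $n/f$ are large. In particular, we do not know whether $\kappa_1$ can be bounded independently of both $W$ and $R$ when $f=1$ and replicas are plentiful. The second is to attain our bounds without keeping and sending entire logs. The third concerns the probabilistic part of almost strong consistency: how rarely can a randomized fast multi-writer register violate atomicity?

## References

[1] A. Aiyer, L. Alvisi, R. A. Bazzi. On the availability of non-strict quorum systems. DISC, 2005.

[2] A. Aiyer, L. Alvisi, R. A. Bazzi. Byzantine and multi-writer K-quorums. DISC, 2006.

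[3] H. Attiya, A. Bar-Noy, D. Dolev. Sharing memory robustly in message-passing systems. *J. ACM* 42(1), 1995.

[4] S. Chaudhuri. More choices allow more faults: Set consensus problems in totally asynchronous systems. *Inf. Comput.* 105(1), 1993.

[5] D. Dolev, N. Lynch, S. Pinter, E. Stark, W. Weihl. Reaching approximate agreement in the presence of faults. *J. ACM* 33(3), 1986.

[6] P. Dutta, R. Guerraoui, R. R. Levy, M. Vukolić. Fast access to distributed atomic memory. *SIAM J. Comput.* 39(8), 2010.

[7] B. Englert, C. Georgiou, P. Musial, N. Nicolaou, A. Shvartsman. On the efficiency of atomic multi-reader, multi-writer distributed memory. OPODIS, 2009.

[8] M. Herlihy, D. Kozlov, S. Rajsbaum. *Distributed Computing Through Combinatorial Topology.* Morgan Kaufmann, 2013.

[9] K. Huang, Y. Huang, H. Wei. Fine-grained analysis on fast implementations of distributed multi-writer atomic registers. PODC, 2020. arXiv:2001.07855.

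[10] M. Herlihy, N. Shavit. The topological structure of asynchronous computability. *J. ACM* 46(6), 1999.

[11] M. Kelkar, F. Zhang, S. Goldfeder, A. Juels. Order-fairness for Byzantine consensus. CRYPTO, 2020.

[12] L. Lamport. Time, clocks, and the ordering of events in a distributed system. *Commun. ACM* 21(7), 1978.

[13] M. Saks, F. Zaharoglou. Wait-free $k$-set agreement is impossible: The topology of public knowledge. *SIAM J. Comput.* 29(5), 2000.

[14] N. Lynch, A. Shvartsman. Robust emulation of shared memory using dynamic quorum-acknowledged broadcasts. FTCS, 1997.

[15] H. Moulin. The proportional veto principle. *Rev. Econ. Stud.* 48(3), 1981.

[16] L. Ouyang, Y. Huang, H. Wei, J. Lu. Achieving probabilistic atomicity with well-bounded staleness and low read latency in distributed datastores. *IEEE Trans. Parallel Distrib. Syst.* 32(4), 2021.

[17] A. Panda, S. Shenker, S. Toueg, W. Zhang. On latency-optimal implementations of the timestamp object. arXiv:2610.32844, 2026.

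[18] G. Ramseyer, A. Goel. Fair ordering in replicated systems via streaming social choice. arXiv:2304.02730, 2023.

[19] H. Wei, Y. Huang, J. Cao, J. Lu. Almost strong consistency: "Good enough" in distributed storage systems. arXiv:1507.01663, 2015.

## Appendix A. Calculations of the Scores in Section 3.2

We prove Lemma 2. Recall that $g\ge2f$, $h=g+3f$ and $n\ge7h$. In particular, a settled write is in at least $f+1$ logs. Put $D=5W+1$, so that $\eta=Dh/n$.

### A.1 The Window of a Write

Let $w$ be settled by the end of the execution. Let $p_s(w)$ be its position in the log of replica $s$, with $p_s(w)=\infty$ if $s$ never logs it. Let $\tau_w$ be the first time at which $w$ is in $f+1$ logs, and put $C_w=C(\tau_w)$. The *window* of $w$ is

$$I_w=[\,C_w-2W,\ C_w+3W+1\,],$$

an interval of length $D$.

**Claim.** *At most $2f$ positions of $w$ lie below $I_w$, and at most $f$ finite positions lie above it.*

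*Proof.* For $w_0$ we have $C_{w_0}=0$ and all positions are 0. Let $w\ne w_0$.

The first assertion is trivial if $C_w\le2W$. Otherwise apply Lemma 1, with $C(\tau)=C_w-2W-1$ and with $\tau'$ just before $\tau_w$. At time $\tau'$, all but $f$ logs contain at least $C_w-2W-1$ writes besides $w_0$, and only $f$ logs contain $w$. So all but $2f$ replicas have $p_s(w)\ge C_w-2W$.

For the second assertion, suppose that the execution contains a time $\tau'$ with $C(\tau')=C_w+2W+1$. By Lemma 1, $w$ is then in $n-f$ logs. Its positions there are at most $C(\tau')+W=C_w+3W+1$. If there is no such time, then no position in any log exceeds $C_w+3W$. ∎

Let $\bar p_s(w)$ be the point of $I_w$ nearest to $p_s(w)$, taking the right endpoint if $p_s(w)=\infty$. Define

$$c(w)=\frac1n\sum_{s}\bar p_s(w).$$

Windows and scores are used only in the analysis. No process needs to know them.

### A.2 Calculation of the Estimation Error

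A reader starts from at least $n-g$ finite positions of $w$. It discards the $2f$ smallest and the $f$ largest. At least $n-h$ positions remain, and by the Claim they all lie in $I_w$.

Thus the estimate is the mean of all but at most $h$ of the $n$ numbers $\bar p_s(w)$. Each omitted number differs from the estimate by at most $D$. The estimate therefore differs from $c(w)$ by at most $Dh/n=\eta$. This proves Lemma 2(i).

### A.3 Calculation of the Growth of Scores

Let $w$, $\tau$ and $A$ be as in Lemma 2(ii). For $u\in A$, call the pair $(s,u)$ *good* if $s$ has logged $w$ by time $\tau$, $p_s(w)\in I_w$, and $p_s(u)\in I_u$.

Fix $u$. By the Claim, the two conditions on $w$ exclude at most $g+3f=h$ replicas in total. The condition on $u$ excludes at most $h$ more. Hence at most $2h|A|$ pairs are not good.

Since $\tau_w\le\tau<\tau_u$, we have $C_u\ge C_w$. So every pair satisfies

$$\bar p_s(u)-\bar p_s(w)\ \ge\ (C_u-2W)-(C_w+3W+1)\ \ge\ -D .$$

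Let $a_s$ be the number of good pairs at replica $s$. The writes in these pairs enter the log of $s$ after $w$, and their positions and that of $w$ are not clipped. Their differences $\bar p_s(u)-\bar p_s(w)$ are therefore distinct positive integers, whose sum is at least $a_s^2/2$. Moreover,

$$\sum_s a_s\ \ge\ (n-2h)|A|\ \ge\ \tfrac57\,n|A| .$$

By the Cauchy–Schwarz inequality,

$$\sum_{u\in A}\big(c(u)-c(w)\big)\ \ge\ \frac1n\Big(\sum_s\frac{a_s^2}{2}-2h|A|D\Big)\ \ge\ \frac{25}{98}|A|^2-2\eta|A|\ \ge\ \frac{|A|^2}{4}-2\eta|A| .$$

So some $u\in A$ has $c(u)-c(w)\ge|A|/4-2\eta$. This proves Lemma 2(ii). ∎
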